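\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\large\bf AN ELEMENTARY PROOF OF THE MINIMAX PROPERTIES\\[2pt]
OF BETA KERNEL DENSITY ESTIMATORS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small\noindent{\it Abstract:}
We give a short proof of the results of Bertin and Klutchnikoff on the $L^p$
risk of beta kernel estimators over H\"older classes of regularity $\beta$. It
needs neither estimates of the gamma function nor an inequality of Rosenthal
type. It also decides the cases which had remained open since a gap was found in
the original argument. These estimators can attain the minimax rate if and only
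if $\beta\le2$ and either $p\le3$, or $3<p<4$ and $\beta\ge(p-3)/(p-2)$. In
particular the positive result, first stated for all $p<4$ and $\beta\le2$, is
false below this threshold.
\end{quotation}

\section{Introduction}

This paper determines, by elementary means, when the beta kernel estimators of
Chen (1999) converge at the minimax rate.

These estimators are designed for densities on $[0,1]$. The shape of their
kernel varies with the point of estimation, so that no mass of the kernel lies
outside the interval and the bias tends to $0$ up to the boundary.

Our framework is that of Bertin and Klutchnikoff (2011). Let $X_1,\ldots,X_n$ be
i.i.d.\ with density $f$. Given $\beta>0$ and $L>0$, let $m$ be the largest
integer strictly smaller than $\beta$. We write $f\in\Sigma(\beta,L)$ when $f$
is a density on $[0,1]$ with $m$ derivatives and
\[
|f^{(m)}(x)-f^{(m)}(y)|\le L|x-y|^{\beta-m},\qquad x,y\in[0,1].
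\]
For $1\le p<\infty$, the risk of an estimator $\tilde f_n$ at $f$ and its
maximal risk are
\[
R_n(\tilde f_n,f)=\bigl(E_f\|\tilde f_n-f\|_p^p\bigr)^{1/p},\qquad
R_n(\tilde f_n,\beta,L)=\sup_{f\in\Sigma(\beta,L)}R_n(\tilde f_n,f).
\]
The benchmark is the classical minimax rate (Ibragimov and Hasminskii, 1981):
for fixed $p$, $\beta$ and $L$, as $n\to\infty$,
\begin{equation}\label{eq:rate}
r_n(\beta,L):=\inf_{\tilde f_n}R_n(\tilde f_n,\beta,L)\asymp
\varphi_n(\beta):=n^{-\frac{\beta}{2\beta+1}}.
\end{equation}
Apart from textbook facts, this is the only result that we quote. It serves only
to replace $r_n(\beta,L)$ by $\varphi_n(\beta)$.

Bertin and Klutchnikoff (2011) stated three theorems. A suitable beta kernel
estimator attains this rate if $\beta\le2$ and $p<4$; none does if $\beta>2$ and
$p\ge2$; and none does if $\beta\le2$ and $p\ge4$. While extending these
theorems to the simplex, Bertin, Genest, Klutchnikoff and Ouimet (2023) noticed
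that the proof of the first one is valid only for $p<3$. They recovered the case
$3\le p<4$, $2(p-3)/(p-2)<\beta\le2$, and left the rest open. They also extended
the second theorem to $p\ge1$. For gamma kernels, Ouimet (2026) obtained the
sufficient condition $(p-3)/(p-2)<\beta\le2$ when $3\le p<4$, and asked what
happens for the remaining values of $\beta$.

We prove the second and third theorems in full. The first cannot be proved as
originally stated, because it is false when $3<p<4$ and $\beta<(p-3)/(p-2)$. We
prove it for every other pair $(p,\beta)$ in its range, and disprove it for
these.

The earlier proofs for beta and Dirichlet kernels have three technical
ingredients, and we remove each of them.
\begin{enumerate}[a.]
\item They estimate the height and the $L^2$ norm of the kernel through
Stirling's formula. We never evaluate the normalizing constant: the inequality
$\log y\le y-1$ and Chebyshev's inequality give both orders, uniformly up to the
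boundary.
\item They bound the stochastic term with the inequality of Bretagnolle and
Huber (1979). We apply H\"older's inequality to the moments of order $1$, $2$
and $4$. This gives matching upper and lower bounds, so the open cases require
no separate argument.
\item They bound the bias from below by a local analysis of an array of
alternating bumps. We take one cosine and integrate by parts.
\end{enumerate}
From Bertin and Klutchnikoff (2011) we keep the decomposition of the risk, the
Taylor argument for the upper bound on the bias, and the test densities $1$ and
$2x$.

The estimators and the theorems are presented in Section~2, and all proofs in
Section~3.

\section{Main results}

We begin with Chen's estimators.

\begin{definition}
For $b\in(0,1)$ and $t\in[0,1]$, set
\[
K_{t,b}(x)=\frac{x^{t/b}(1-x)^{(1-t)/b}}{B\left(\frac tb+1,\frac{1-t}b+1\right)},
\quad x\in[0,1],
\qquad\text{and}\qquad
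\hat f_b(t)=\frac1n\sum_{k=1}^nK_{t,b}(X_k),
\]
where $B(\cdot,\cdot)$ is the beta function and $0^0=1$.
\end{definition}

\begin{remark}
The kernel $K_{t,b}$ is a beta density. It increases on $[0,t]$ and decreases on
$[t,1]$.
\end{remark}

For $\beta\le2$, everything depends on the following condition:
\begin{equation}\label{eq:cond}
1\le p\le3,\qquad\text{or}\qquad 3<p<4\ \text{ and }\ \beta\ge\frac{p-3}{p-2}.
\end{equation}
When $\beta\ge1/2$, it reduces to $p<4$. The first theorem says that it is
sufficient.

\begin{theorem}\label{th:1}
Let $0<\beta\le2$ and $L>0$, and assume \eqref{eq:cond}. If
$b_n=cn^{-\frac2{2\beta+1}}$ with $c>0$, then
\[
\limsup_{n\to\infty}\frac{R_n(\hat f_{b_n},\beta,L)}{r_n(\beta,L)}<\infty.
\]
\end{theorem}

Beyond regularity $2$, no bandwidth is optimal, whatever the loss.

\begin{theorem}\label{th:2}
Let $\beta>2$, $L>0$ and $p\ge1$. For every sequence $(b_n)$ in $(0,1)$,
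\[
\liminf_{n\to\infty}\frac{R_n(\hat f_{b_n},\beta,L)}{r_n(\beta,L)}=\infty.
\]
\end{theorem}

The last theorem says that \eqref{eq:cond} is necessary.

\begin{theorem}\label{th:3}
Let $0<\beta\le2$ and $L>0$. Assume that $p\ge4$, or that $3<p<4$ and
$\beta<(p-3)/(p-2)$. For every sequence $(b_n)$ in $(0,1)$,
\[
\liminf_{n\to\infty}\frac{R_n(\hat f_{b_n},\beta,L)}{r_n(\beta,L)}=\infty.
\]
\end{theorem}

The second case of Theorem~\ref{th:3} has a simple interpretation. For
$\beta<1/2$, the bias forces $b$ to be much smaller than $1/n$. Under the
uniform density, some observation falls in $[0,b]$ with probability about $nb$.
The estimator then has a peak of width about $b$ and height about $1/(nb)$, so
this rare event contributes about $n^{1-p}b^{2-p}$ to the $p$-th power of the
risk. For instance, take $p=7/2$, $\beta=1/4$ and $b_n=n^{-4/3}$. By
Lemma~\ref{lem:lower} and \eqref{eq:int} below, the risk at the uniform density
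is at least of order $n^{-1/7}$, whereas $\varphi_n(\beta)=n^{-1/6}$.

\section{Proofs}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which may
depend on $p$, $\beta$, $L$ and $c$, but not on $n$, $b$, $t$ or $f$. We write
\[
B_t=E_f\hat f_b(t)-f(t),\qquad Z_t=\hat f_b(t)-E_f\hat f_b(t),\qquad
\mu_q(t)=E_f|Z_t|^q,
\]
and
\[
h_t=\sqrt{b\,\bigl(\min(t,1-t)+b\bigr)},\qquad a_t=\frac1{nh_t},\qquad
v=\frac1{n\sqrt b}.
\]
The number $h_t$ is the width of the kernel at $t$. For $q>0$,
\begin{equation}\label{eq:J}
\int_0^1h_t^{-q}\,dt=b^{-q/2}J_q(b),\qquad\text{where}\quad
J_q(b)=2\int_b^{b+1/2}s^{-q/2}\,ds.
\end{equation}
Hence, for $p\ge2$,
\begin{equation}\label{eq:int}
\int_0^1\bigl(a_t^{p/2}+a_t^{p-1}\bigr)dt
=v^{p/2}\bigl(J_{p/2}(b)+v^{(p-2)/2}J_{p-1}(b)\bigr).
\end{equation}
When bias and variance are balanced, that is, when $v=b^\beta$, the last factor
is
\[
D(b)=J_{p/2}(b)+b^{\beta(p-2)/2}J_{p-1}(b).
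\]
As $b\to0$, $J_q(b)$ has order $1$, $|\log b|$ or $b^{1-q/2}$ according as
$q<2$, $q=2$ or $q>2$. So the first term of $D(b)$ is bounded if $p<4$ and tends
to infinity if $p\ge4$. The second is bounded if $2\le p\le3$, and has order
$b^{(\beta(p-2)-(p-3))/2}$ if $p>3$. Therefore, for $p\ge2$ and $b\to0$,
\begin{equation}\label{eq:D}
D(b)=O(1)\ \text{ if \eqref{eq:cond} holds},\qquad
D(b)\to\infty\ \text{ otherwise}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:1}}

We need one bound for the bias and one for the stochastic term. They hold for
all $b\in(0,1)$ and $t\in[0,1]$, and are proved in Subsections~3.3 and~3.4.

\begin{lemma}\label{lem:bias}
If $0<\beta\le2$ and $f\in\Sigma(\beta,L)$, then $\|f\|_\infty\le L+3$ and
$|B_t|\lesssim b^{\beta/2}$.
\end{lemma}

\begin{lemma}\label{lem:stoch}
If $\|f\|_\infty\le L+3$ and $2\le q\le4$, then
$\mu_q(t)\lesssim a_t^{q/2}+a_t^{q-1}$.
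\end{lemma}

By \eqref{eq:rate}, we must show that the maximal risk is $O(\varphi_n(\beta))$.
The risk is nondecreasing in $p$, so we may assume $p\ge2$. For $b=b_n$ we have
$v\asymp b^\beta\asymp\varphi_n(\beta)^2$. For large $n$, the two lemmas and
\eqref{eq:int} give, uniformly in $f\in\Sigma(\beta,L)$,
\[
R_n(\hat f_b,f)^p\le2^{p-1}\int_0^1\bigl(|B_t|^p+\mu_p(t)\bigr)dt
\lesssim\varphi_n(\beta)^p\bigl(1+D(b)\bigr).
\]
We conclude with \eqref{eq:D}.\qed

\subsection{Proofs of Theorems~\ref{th:2} and~\ref{th:3}}

Both theorems follow from the next lemma, which reverses the two bounds above.
It is proved in Subsection~3.5. Let $f_0$ be the uniform density. It belongs to
every class $\Sigma(\beta,L)$, and it has $B_t=0$ because $K_{t,b}$ integrates
to $1$.

\begin{lemma}\label{lem:lower}
Let $p\ge1$, $\beta>0$, $L>0$ and $b\in(0,1)$.
\begin{enumerate}[i)]
\item If $f=f_0$ and $b\le2^{-10}$, then for all $t\in[0,1]$,
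\[
\mu_1(t)\gtrsim\min(1,a_t)^{1/2}
\qquad\text{and, if $p\ge2$,}\qquad
\mu_p(t)\gtrsim a_t^{p/2}+a_t^{p-1}.
\]
\item If $\beta\le2$, then $R_n(\hat f_b,\beta,L)\gtrsim b^{\beta/2}$.
\item If $\beta>2$, then $R_n(\hat f_b,\beta,L)\ge b/3$.
\end{enumerate}
\end{lemma}

Let $\beta>2$, and let $n$ be so large that $n^{-2/5}\le2^{-10}$. If
$b\ge n^{-2/5}$, the maximal risk is at least $n^{-2/5}/3$ by iii). If
$b<n^{-2/5}$, then $h_t\le\sqrt b$, so $a_t\ge n^{-4/5}$ and i) gives
\[
R_n(\hat f_b,f_0)\ge\int_0^1\mu_1(t)\,dt\gtrsim n^{-2/5}.
\]
As $\varphi_n(\beta)=o(n^{-2/5})$, Theorem~\ref{th:2} follows.

Under the assumptions of Theorem~\ref{th:3}, $p>3$ and \eqref{eq:cond} fails.
Suppose that $R_n(\hat f_{b_n},\beta,L)\le A\varphi_n(\beta)$ along a
subsequence, for some $A<\infty$. We work along this subsequence, with $b=b_n$
and with constants that may depend on $A$. By ii),
$b\lesssim n^{-2/(2\beta+1)}$. Thus $b\to0$ and
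$v\gtrsim\varphi_n(\beta)^2\gtrsim b^\beta$. For large $n$, i) and
\eqref{eq:int} now give
\[
A^p\varphi_n(\beta)^p\ge R_n(\hat f_b,f_0)^p=\int_0^1\mu_p(t)\,dt
\gtrsim\varphi_n(\beta)^pD(b).
\]
This contradicts \eqref{eq:D} and proves Theorem~\ref{th:3}.\qed

\subsection{Proof of Lemma~\ref{lem:bias}}

The following lemma, proved in Subsection~3.6, collects our estimates on the
kernel. From now on, $\xi$ denotes a random variable with density $K_{t,b}$, so
that $B_t=Ef(\xi)-f(t)$.

\begin{lemma}\label{lem:kernel}
For all $b\in(0,1)$ and $t\in[0,1]$,
\begin{equation}\label{eq:mom}
E\xi-t=\frac{b(1-2t)}{1+2b},\qquad E(\xi-t)^2\le2h_t^2,
\end{equation}
and
\begin{equation}\label{eq:size}
\|K_{t,b}\|_\infty\le\frac{14}{h_t},\qquad
\|K_{t,b}\|_2^2\ge\frac1{16h_t}.
\end{equation}
\end{lemma}

Since $2h_t^2\le3b$ and $\beta\le2$, Jensen's inequality gives
$E|\xi-t|^\beta\le(3b)^{\beta/2}$. Note also that $f$, being a continuous
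density on $[0,1]$, takes the value $1$.

If $\beta\le1$, it follows that $\|f\|_\infty\le1+L$ and
$|B_t|\le L(3b)^{\beta/2}$.

If $1<\beta\le2$, then $\|f'\|_\infty\le L+2$. Otherwise, as $f'$ oscillates by
at most $L$, we would have $f'>2$ everywhere or $f'<-2$ everywhere. Then
$f(x)>2x$ on $(0,1)$ or $f(x)>2(1-x)$ on $(0,1)$, contrary to $\int f=1$. In
particular $\|f\|_\infty\le L+3$. The mean value theorem gives
$|f(\xi)-f(t)-f'(t)(\xi-t)|\le L|\xi-t|^\beta$, and so, by \eqref{eq:mom},
$|B_t|\le(L+2)b+L(3b)^{\beta/2}\lesssim b^{\beta/2}$.\qed

\subsection{Proof of Lemma~\ref{lem:stoch}}

Fix $t$, and write $\mu_q=\mu_q(t)$ and $a=a_t$. Here and in the next subsection
we use H\"older's inequality in Lyapunov's form:
\begin{equation}\label{eq:holder}
\mu_q^{\,s-r}\le\mu_r^{\,s-q}\,\mu_s^{\,q-r},\qquad 1\le r\le q\le s.
\end{equation}
Let $Y=K_{t,b}(X_1)$ and $\eta=Y-EY$. For $j=2$ and $j=4$, \eqref{eq:size} gives
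\[
E\eta^j\le2^jEY^j\le2^j\|f\|_\infty\|K_{t,b}\|_\infty^{j-1}\lesssim h_t^{1-j}.
\]
Since $Z_t$ is the average of $n$ independent copies of $\eta$,
\[
\mu_2=\frac{E\eta^2}n\lesssim a,\qquad
\mu_4=\frac{E\eta^4+3(n-1)(E\eta^2)^2}{n^3}\lesssim a^2(1+a).
\]
By \eqref{eq:holder} with exponents $(2,q,4)$, we obtain
$\mu_q\lesssim a^{q/2}(1+a)^{q/2-1}\le a^{q/2}+a^{q-1}$.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}

\noindent\emph{Proof of i).}
Here $h_t\le\sqrt b\le1/32$, so \eqref{eq:size} yields
\[
\mu_2=\frac{\|K_{t,b}\|_2^2-1}{n}\ge\frac a{32}.
\]
Moreover $\mu_1\le2$, because $\hat f_b(t)$ is nonnegative with mean $1$. For
$p\ge2$, Jensen's inequality and \eqref{eq:holder} with exponents $(1,2,p)$
give, respectively,
\[
\mu_p\ge\mu_2^{p/2}\gtrsim a^{p/2}\qquad\text{and}\qquad
\mu_p\ge\frac{\mu_2^{p-1}}{\mu_1^{p-2}}\gtrsim a^{p-1}.
\]
For $\mu_1$ we use the classical fourth moment argument. By \eqref{eq:holder}
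with exponents $(1,2,4)$ and Lemma~\ref{lem:stoch},
\[
\mu_1^2\ge\frac{\mu_2^3}{\mu_4}\gtrsim\frac a{1+a}\ge\frac12\min(1,a).
\]

\medskip
\noindent\emph{Proof of ii).}
For every $f$, Jensen's inequality gives
\begin{equation}\label{eq:L1}
R_n(\hat f_b,f)\ge E_f\|\hat f_b-f\|_1\ge\int_0^1|B_t|\,dt.
\end{equation}
We choose a density whose oscillations are fast enough to be averaged out by the
kernel:
\[
f(x)=1+\varepsilon\cos(\omega x),\qquad
\omega=2\pi\bigl\lceil42/\sqrt b\,\bigr\rceil,\qquad
\varepsilon=\min(1,L/2)\,\omega^{-\beta}.
\]
This function is nonnegative and has integral $1$. It lies in $\Sigma(\beta,L)$
because $0<\beta-m\le1$ and
\[
|f^{(m)}(x)-f^{(m)}(y)|\le\varepsilon\omega^m\min(2,\omega|x-y|)
\le2\varepsilon\omega^\beta|x-y|^{\beta-m}.
\]
The kernel is absolutely continuous and unimodal, and $\sin(\omega x)$ vanishes
at $0$ and $1$. The usual integration by parts for Fourier coefficients
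therefore gives
\[
|E\cos(\omega\xi)|=\frac1\omega\left|\int_0^1K_{t,b}'(x)\sin(\omega x)\,dx\right|
\le\frac{2\|K_{t,b}\|_\infty}\omega\le\frac{28}{\omega h_t}.
\]
Now $B_t=\varepsilon\bigl(E\cos(\omega\xi)-\cos(\omega t)\bigr)$ and
$\int_0^1|\cos(\omega t)|\,dt=2/\pi$. Using \eqref{eq:J} with
$J_1(b)\le2\sqrt2<3$, we get
\[
\int_0^1|B_t|\,dt\ge\varepsilon\left(\frac2\pi-\frac{84}{\omega\sqrt b}\right)
\ge\frac\varepsilon\pi\gtrsim b^{\beta/2},
\]
since $84\pi\le\omega\sqrt b\le86\pi$.

\medskip
\noindent\emph{Proof of iii).}
For $\beta>2$, the density $f(x)=2x$ lies in $\Sigma(\beta,L)$. By
\eqref{eq:mom} its bias is $B_t=2b(1-2t)/(1+2b)$. The right-hand side of
\eqref{eq:L1} thus equals $b/(1+2b)\ge b/3$.\qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

Since $K_{1-t,b}(1-x)=K_{t,b}(x)$, we may assume $t\le1/2$. Write $K=K_{t,b}$
and $h=h_t$. Then $h^2=b(t+b)$ and $b\le h\le5/4$.

The first two moments of the beta distribution are
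\[
E\xi=\frac{t+b}{1+2b},\qquad E\xi^2=\frac{(t+b)(t+2b)}{(1+2b)(1+3b)}.
\]
They give \eqref{eq:mom}, because
\[
E(\xi-t)^2=\frac{b(1-6b)t(1-t)+2b^2}{(1+2b)(1+3b)}\le bt+2b^2\le2h^2.
\]
The inequalities of Chebyshev and Cauchy--Schwarz then give
\[
\frac12\le P(|\xi-t|\le2h)\le\sqrt{4h}\,\|K\|_2,
\]
which is the second half of \eqref{eq:size}.

For the first half, we show that $K$ stays comparable to its maximum $K(t)$ on
an interval of length $h/5$. For $0<x<1$, the inequality $\log y\le y-1$ gives,
with $0\log0=0$,
\[
b\log\frac{K(t)}{K(x)}=t\log\frac tx+(1-t)\log\frac{1-t}{1-x}
\le\frac{(x-t)^2}{x(1-x)}.
\]
(This is the standard comparison of the Kullback--Leibler and $\chi^2$
divergences.) Let $x=t+u$ with $0<u\le h/5$. Then $1-x\ge1/4$ and, since
$u^2/(t+u)$ increases with $u$,
\[
\frac{(x-t)^2}x\le\frac{h^2}{5(5t+h)}\le\frac{h^2}{5(t+b)}=\frac b5.
\]
Hence $\log(K(t)/K(x))\le4/5<1$. Integrating $K(x)\ge K(t)/e$ over this
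interval, we obtain $1\ge hK(t)/(5e)$, so that
$\|K\|_\infty=K(t)\le5e/h\le14/h$.\qed

\section*{References}
\begin{description}
\item Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). Minimax
properties of Dirichlet kernel density estimators. {\it J. Multivariate Anal.},
{\bf 195}, 105158. Statements are quoted from arXiv:2112.03217.
\item Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel
estimators. {\it J. Statist. Plann. Inference}, {\bf 141}, 2287--2297.
Statements are quoted from the 2010 preprint, {\it Minimax properties of beta
kernel density estimators}, arXiv:1001.2477.
\item Bretagnolle, J. and Huber, C. (1979). Estimation des densit\'es: risque
minimax. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 47}, 119--137.
\item Chen, S. X. (1999). Beta kernel estimators for density functions.
{\it Comput. Statist. Data Anal.}, {\bf 31}, 131--145.
\item Ibragimov, I. A. and Hasminskii, R. Z. (1981). {\it Statistical
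Estimation: Asymptotic Theory.} Springer, New York.
\item Ouimet, F. (2026). Minimax properties of gamma kernel density estimators
under $L^p$ loss and $\beta$-H\"older smoothness of the target.
arXiv:2602.10103.
\end{description}

\end{document}
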